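\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\allowdisplaybreaks
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\HK{\mathcal{H}_K}
\def\N{\mathcal{N}}
\def\J{\mathcal{J}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\Tr{\mathrm{Tr}}
\def\tx{\tilde{x}}
\def\ty{\tilde{y}}
\def\tP{\tilde{P}}
\def\tS{\tilde{S}}

\title{Minimax Rates of Robust Online Learning\\ under Adversarial Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the conditional mean can be learned in a reproducing kernel Hilbert space (RKHS) from a stream of $T$ samples when an adaptive adversary replaces $N$ of them, inputs as well as outputs, and the noise has only $q\ge2$ moments. Under a regularity condition of order $r\ge\frac12$ and a capacity condition of order $\beta$, the minimax mean square error is of order
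\[
T^{-\frac{2r}{2r+\beta}}+(N/T)^{\frac{4r(q-1)}{(2r+1)q-2}}.
\]
We also find the rates in the RKHS norm, for targets outside the RKHS, and for kernels with an embedding property. They are attained by a one-pass recursion with a robust, possibly non-convex loss whose scale is set for each sample by a new rank-one rule. For $r\ge\frac12$ neither $N$ nor the capacity has to be known. For $r<\frac12$ such adaptation is in general impossible. The fixed-scale online algorithm of Guo, Christmann and Shi is polynomially suboptimal under corruption, however its loss, scale and step size are tuned.
\end{abstract}

{\bf Keywords and Phrases:} Online learning, Adversarial corruption, Heavy-tailed noise, Minimax rates, Reproducing kernel Hilbert space

{\bf Mathematics Subject Classification:} 68T05, 62G08, 62G35, 62L20

\section{Introduction}

An online algorithm must decide how much to trust each observation when it arrives. A large residual may come from a corrupted record, which should be ignored. It may also come from the tail of a skewed noise distribution, and ignoring it then biases the estimate of the conditional mean. This paper determines the best possible compromise in kernel regression.

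Let $\rho$ be a probability distribution on $\X\times\R$ with marginal $\rho_\X$ and regression function $f_\rho(x)=\E[y\mid x]$, and let $(x_t,y_t)_{t=1}^T$ be independent samples from $\rho$. Let $K$ be a measurable positive semi-definite kernel with $K(x,x)\le1$ and separable RKHS $\HK$, and write $K_x=K(x,\cdot)$. For a robust loss $W(u^2/\sigma^2)$, Guo, Christmann and Shi \cite{GCS} studied the iteration
\begin{equation}\label{gcs}
g_1=0,\qquad g_{t+1}=g_t-\eta\,W'\Big(\frac{(y_t-g_t(x_t))^2}{\sigma^2}\Big)(g_t(x_t)-y_t)K_{x_t}.
\end{equation}
They proved that it converges as fast as online least squares, and at the minimax rate in $\HK$. Their theorems require bounded outputs, uncorrupted data and a scale $\sigma$ that grows polynomially in $T$. They therefore leave open the question that motivates the robust loss: what is the optimal rate when outliers are present, and can an online algorithm attain it?

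We use the following model. At time $t$ an adversary sees the past and the new sample $(x_t,y_t)$, and gives the learner a pair $(\tx_t,\ty_t)\in\X\times\R$. The set
\[
\J=\{t:(\tx_t,\ty_t)\ne(x_t,y_t)\}
\]
has at most $N$ elements, where $0\le N<T$. Formally, both sequences are adapted to a filtration $(\F_t)$, and $(x_t,y_t)$ is independent of $\F_{t-1}$. The replacements can be arbitrarily large, can react to the learner and can arrive in bursts.

A loss enters our algorithm through its weight function $w(u)=W'(u^2)/W'_+(0)$. Given a moment exponent $q\ge2$, we require
\begin{equation}\label{window}
\max\{0,1-|u|^{q-1}\}\le w(u)\le\min\{1,1/|u|\}.
\end{equation}
The usual losses satisfy \eqref{window} after a rescaling of their argument:
\begin{itemize}
\item Huber's loss, $w(u)=\min\{1,1/|u|\}$, and truncated least squares, $w(u)=\mathbb I_{\{|u|\le1\}}$, for every $q$;
\item the Cauchy, Welsch, Geman--McClure and Tukey losses, with $w(u)$ equal to $(1+u^2)^{-1}$, $e^{-u^2}$, $(1+u^2/2)^{-2}$ and $(1-u^2/2)_+^2$, for $q\le3$;
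\item the Fair loss, $w(u)=(1+|u|)^{-1}$, for $q=2$.
\end{itemize}
Let $[\,\cdot\,]_B$ denote clipping to $[-B,B]$, and let $\tP_t$ be the rank-one operator $h\mapsto h(\tx_t)K_{\tx_t}$ on $\HK$.

\begin{definition}\label{alg}
Let $\mu\in(0,1]$, $B\ge1$ and $m\in\mathbb N$. Put $\sigma=16B$, $f_1=0$ and $M_1=V_1=T\mu I$. For $t=1,\dots,T$ compute the scale, residual and weight
\begin{gather*}
k_t=\big\langle K_{\tx_t},(M_t+\tP_t)^{-1}K_{\tx_t}\big\rangle_K,\qquad \sigma_t=\sigma k_t^{-1/q}\in(0,\infty],\\
e_t=\ty_t-[f_t(\tx_t)]_B,\qquad w_t=w(e_t/\sigma_t),
\end{gather*}
and update
\begin{align}
M_{t+1}&=M_t+\Big(1-\frac12\Big|\frac{w_te_t}{\sigma}\Big|^q\Big)\tP_t,\label{Mupdate}\\
V_{t+1}&=V_t+w_t\tP_t,\qquad f_{t+1}=f_t-w_t\,(f_t(\tx_t)-\ty_t)\,V_{t+1}^{-1}K_{\tx_t}.\label{fupdate}
\end{align}
The output is $\hat f_\mu=\sum_{j=0}^{m-1}(T\mu V_{T+1}^{-1})^jf_{T+1}$.
\end{definition}

Step \eqref{fupdate} is weighted recursive least squares, a version of \eqref{gcs} with an operator-valued step size. The final sum is iterated Tikhonov regularization, which prevents saturation. The new ingredient is \eqref{Mupdate}, in which $M_t$ acts as a budget. Every sample deposits $\tP_t$ and withdraws an amount proportional to the $q$-th power of its influence $|w_te_t|$. The scale $\sigma_t$ ensures that no sample takes more than half of the balance.

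This rule has two consequences. The balance stays positive, which limits the total influence of the outliers in every direction of $\HK$. Moreover, a corrupted sample lowers $\log\det M_t$ by at most $\log2$, whereas a clean sample that is in danger of being damped raises it on average. Each outlier can thus cause only a bounded amount of damping of clean data. The rule does not use $N$.

By the Sherman--Morrison formula, step $t$ takes $t$ kernel evaluations and $O(t^2)$ operations. If $\HK$ has dimension $d$, it takes $O(d^2)$ time and memory. This is the cost of online ridge regression, and is higher than that of \eqref{gcs}.

Section \ref{sec:main} states the results and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:prelim} contains the error decomposition and the analysis of the budget. The theorems are proved in Section \ref{sec:proofs}.

\section{Main Results}\label{sec:main}

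Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_\X}$ and let $L_Kf=\int f(x)K_x\,d\rho_\X(x)$, regarded as an operator on $L^2_{\rho_\X}$ or on $\HK$. We write $\xi=y-f_\rho(x)$ and $q'=q/(q-1)$, and assume $T\ge3$.

\begin{assumption}\label{a1}
For some $q\ge2$, $\E[\,|\xi|^q\mid x]\le1$ almost surely.
\end{assumption}

The noise may be asymmetric and may depend on the input.

\begin{assumption}\label{a2}
$f_\rho=L_K^rg_\rho$ with $r>0$ and $\|g_\rho\|_\rho\le1$.
\end{assumption}

Other known bounds reduce to these by rescaling $y$. For $r\ge\frac12$ we identify $f_\rho$ with its representative of least norm in $\HK$.

\begin{assumption}\label{a3}
There are $0<\beta\le\alpha\le1$ and $A\ge1$ such that, for $0<\mu\le1$,
\[
\N(\mu):=\Tr\big(L_K(L_K+\mu I)^{-1}\big)\le A\mu^{-\beta},\qquad
\sup_{x\in\X}\|(L_K+\mu I)^{-1/2}K_x\|_K^2\le A\mu^{-\alpha}.
\]
\end{assumption}

The first inequality follows from the trace condition $\Tr(L_K^\beta)\le A$ used in \cite{GCS}. The second always holds with $\alpha=1$, so this case covers the setting of \cite{GCS}. Smaller values of $\alpha$ express an embedding property, as for Sobolev kernels. Define
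\begin{equation}\label{mustar}
\gamma=\alpha+q'\Big(r-\frac\alpha2\Big)_+,\qquad
\mu_*=\max\Big\{T^{-\frac1{2r+\beta}},\ \Big(\frac NT\Big)^{\frac1\gamma},\ \Big(\frac{\log T}T\Big)^{\frac1\alpha}\Big\}.
\end{equation}
In the upper bounds we exclude the borderline case $r=\frac\alpha2<\frac12$, which does not occur when $\alpha=1$. We always run the algorithm with $m=\lceil r\rceil$ and
\begin{equation}\label{Bdef}
B=1\quad\text{if }r\ge\tfrac12,\qquad
B=\frac{2\sqrt A\,\max\{1,\mu^{r-\alpha/2}\}}{1-2^{-|r-\alpha/2|}}\quad\text{if }r<\tfrac12 .
\end{equation}
The constants $C,C_0,C_1$ below depend only on $r,\alpha,\beta,A$, and $C$ may change from line to line. In particular, they do not depend on $q$ or on the loss.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{a1}--\ref{a3} and condition \eqref{window} hold. There are $C_0\ge1$ and $C$ such that, if $\mu=C_0\mu_*\le1$, then for every adversary
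\[
\E\|\hat f_\mu-f_\rho\|_\rho^2\le C\mu_*^{2r},
\qquad\text{and, if }r\ge\tfrac12,\qquad
\E\|\hat f_\mu-f_\rho\|_K^2\le C\mu_*^{2r-1}.
\]
\end{theorem}

If $C_0\mu_*>1$, the zero function satisfies the same bounds. In the lower bounds, a \emph{problem} is a triple $(\X,K,\rho)$ satisfying Assumptions \ref{a1}--\ref{a3}, and $\sup$ is taken over all problems and all adversaries with at most $N$ replacements. An estimator is given the kernel and the observed sample, and need not be online.

\begin{theorem}\label{thm:lower}
Let $\underline\mu=\max\{T^{-1/(2r+\beta)},((N+1)/T)^{1/\gamma}\}$. There is $c>0$, depending only on $r$ and $\alpha$, such that every estimator $\hat f$, even one that knows $\rho_\X$ and $N$, satisfies
\[
\sup\E\|\hat f-f_\rho\|_\rho^2\ge c\,\underline\mu^{2r},
\qquad\text{and, if }r\ge\tfrac12,\qquad
\sup\E\|\hat f-f_\rho\|_K^2\ge c\,\underline\mu^{2r-1}.
\]
\end{theorem}

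Suppose that $2r+\beta>\alpha$, as is always the case for $r\ge\frac12$. Then $\mu_*\le C\underline\mu$, and the minimax rates are
\begin{equation}\label{rates}
T^{-\frac{2r}{2r+\beta}}+\Big(\frac NT\Big)^{\frac{2r}\gamma}\ \text{ in }L^2_{\rho_\X},\qquad
T^{-\frac{2r-1}{2r+\beta}}+\Big(\frac NT\Big)^{\frac{2r-1}\gamma}\ \text{ in }\HK\quad(r>\tfrac12),
\end{equation}
with no logarithmic factor. Thus the rate for clean data survives exactly up to $N\asymp T^{1-\gamma/(2r+\beta)}$ replacements. If $2r+\beta\le\alpha$, the bounds match for $N\ge\log T$ and otherwise differ by at most a power of $\log T$.

Bounded noise is covered by taking $q=2+\log T$ with Huber's loss or truncated least squares. Replacing $q'$ by $1$ then changes $\mu_*$ only by a constant factor, and the proof of Theorem \ref{thm:lower} applies unchanged with $q=\infty$, $q'=1$. For $r>\alpha/2$, the exponent $2r/\gamma$ therefore increases from $1$ for finite variance to $4r/(2r+\alpha)$ for bounded noise.

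The rate is also sharp for individual kernels.

\begin{corollary}\label{cor}
Let $\rho_\X$ be uniform on the torus $\mathbb T^d$, and let $K$ be translation invariant with Fourier coefficients of order $(1+|j|^2)^{-\tau}$, $\tau>d/2$. Then Assumption \ref{a2} describes a ball of the Sobolev space $H^s$, $s=2r\tau$. If $s>d/2$, the minimax rate in $L^2_{\rho_\X}$ under Assumption \ref{a1} is
\[
T^{-\frac{2s}{2s+d}}+(N/T)^{\frac{2s}{d+q'(s-d/2)}}.
\]
\end{corollary}

The number of outliers is rarely known. To dispense with it, run the algorithm in parallel for all $\mu$ in the grid $\mathcal M=\{2^{-j}:j\ge0\}\cap[T^{-1/\alpha},1]$. For $r\ge\frac12$ we have $\mu_*\le C\,\max\{T^{-1/(2r+\beta)},(N/T)^{1/\gamma}\}$ and $\mu_*\ge1/T$, so the smaller grid $\mathcal M_1=\mathcal M\cap[1/T,1]$, which does not depend on $\alpha$, is enough. Put $\tS=\frac1T\sum_t\tP_t$, and let $\hat\mu$ be the smallest $\mu\in\mathcal M_1$ such that
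\begin{equation}\label{test}
\|(\tS+\nu I)^{1/2}(\hat f_\mu-\hat f_\nu)\|_K\le15\,\nu^r\qquad\text{for all }\nu\in\mathcal M_1,\ \nu\ge\mu .
\end{equation}
This procedure makes one pass and uses only $T$, $r$ and $q$.

\begin{theorem}\label{thm:adapt}
(i) Let $r\ge\frac12$, and let Assumptions \ref{a1}--\ref{a3} and condition \eqref{window} hold. For every $N$ and every adversary,
\[
\E\|\hat f_{\hat\mu}-f_\rho\|_\rho^2\le C\mu_*^{2r},\qquad
\E\|\hat f_{\hat\mu}-f_\rho\|_K^2\le C\mu_*^{2r-1}.
\]
(ii) Let $r<\frac12$, $\alpha=1$ and $0<\mu\le N/(2T)$. If an estimator that is not given $\rho_\X$ satisfies $\E\|\hat f-f_\rho\|_\rho^2\le\mu^{2r}/16$ on every uncorrupted problem, then with $N$ replacements
\[
\sup\E\|\hat f-f_\rho\|_\rho^2\ge\frac N{32T}\,\mu^{2r-1}.
\]
\end{theorem}

Hence for general kernels $r=\frac12$ is a sharp threshold. From there on, one algorithm is optimal at all corruption levels simultaneously. Below it, any estimator that is uniformly consistent on clean data has worst-case risk tending to infinity under every fixed positive fraction of corruption.

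Finally we return to \eqref{gcs}. The condition $0\le\eta W'\le1$ below is the stability condition imposed in \cite{GCS}.

\begin{theorem}\label{thm:fixed}
Let $r\ge\frac12$, $\alpha=1$ and $N\ge1$. Run \eqref{gcs} on the observed stream with any $W,\sigma,\eta$, possibly depending on $T,N,r,\beta,q$, such that $0\le\eta W'\le1$. Then
\[
\sup\E\|g_{T+1}-f_\rho\|_\rho^2\ge\frac1{16}\Big(\frac NT\Big)^{\frac{2r}{q'r+1}},\qquad
\sup\E\|g_{T+1}-f_\rho\|_K^2\ge\frac1{16}\Big(\frac NT\Big)^{\frac{2r-1}{q'r+1/2}}.
\]
\end{theorem}

Here $\gamma=q'r+1-q'/2<q'r+\frac12$, so both bounds are polynomially larger than the corruption terms in \eqref{rates}. For example, when $r=1$ and $q=2$, the optimal term in $L^2_{\rho_\X}$ is $N/T$, while \eqref{gcs} cannot do better than $(N/T)^{2/3}$.

\section{Discussion on Related Work}\label{sec:related}

For $N=0$, the rates \eqref{rates} are the classical ones of kernel regression \cite{CD,BM,FS}. Gradient methods with the losses $W(u^2/\sigma^2)$ have been analyzed in the batch \cite{GHS}, online \cite{GCS} and distributed \cite{MMG} settings. These works assume bounded, uncorrupted outputs and let $\sigma$ grow until the method is a small perturbation of least squares. Heavy-tailed noise is treated in \cite{FW,MMMG,Wang}. In particular, \cite{MMMG} shows that ordinary ridge regression remains optimal under finitely many moments, so heavy tails of this kind do not by themselves call for a robust loss. The difficulty addressed here comes from their combination with corruption.

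In batch learning with outliers, a squared error term of order $N/T$ under finite variance is familiar \cite{LL}, and we do not claim that exponent as new. Chinot \cite{Chinot} treats corrupted labels for Huber's loss, including in an RKHS, under a local Bernstein condition. Zhao and Wan \cite{ZW} study poisoning attacks on regression of Lipschitz functions. Li and Neykov \cite{LN} study minimax rates of robust nonparametric regression under heavy-tailed and sub-Gaussian assumptions. For linear regression with hypercontractive covariates, Bakshi and Prasad \cite{BP} obtain the error $(N/T)^{1-1/q}$ by sum-of-squares methods. An RKHS generally has no such equivalence of moments. At resolution $\mu$, the ratio of the $L^q$ and $L^2$ norms can be of order $\mu^{-\alpha(1/2-1/q)}$, and balancing this factor against the approximation error produces the exponent $\gamma$. To our knowledge, the joint dependence on $r$, $\alpha$ and $q$ in \eqref{rates} is new even for batch estimators with unlimited computation.

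Online regression has been studied with oblivious corruption of the responses \cite{PF} and with adversarial responses at random times \cite{CKMY}. Neither model lets the adversary choose which samples to replace. Streaming versions of the spectral filter of \cite{DKK} are developed in \cite{DKPP} for finite-dimensional problems in which the corrupted samples are independent and identically distributed. The conflict in Theorem \ref{thm:adapt}(ii) is a quantitative relative of the conflict between consistency and qualitative robustness discussed in \cite{HC}.

Several of our tools are borrowed. Robustified recursive least squares goes back to \cite{MM}. Scales that depend on leverage appear in Schweppe-type estimators \cite{HRRS} and in recent bandit algorithms \cite{TF}. Without the withdrawal in \eqref{Mupdate}, $k_t$ would be the usual ridge leverage. Controlling outliers by an operator inequality is the idea of spectral filtering \cite{DKK}, and maintaining such an inequality by a barrier is in the spirit of \cite{BSS,CMP}. The determinant potential is standard in online regression \cite{AW}. Lemma \ref{lem:delete} follows a truncation argument used in \cite{LM}. Rule \eqref{test} is Lepski's method \cite{Lepski} with empirical norms as in \cite{BMM}, and the two-point lower bounds follow the principle of \cite{CGR}. What we add is the budget \eqref{Mupdate} and its amortized analysis. It filters in one pass, in infinite dimension, without knowing $N$ and without a logarithmic loss.

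We do not treat adversaries who see future samples, and we do not know whether \eqref{rates} can be attained at the computational cost of \eqref{gcs}.

\section{Preliminaries: Error Decomposition and Basic Estimates}\label{sec:prelim}

Throughout this section Assumptions \ref{a1}--\ref{a3} and \eqref{window} hold, and $\mu\in(0,1]$ is fixed. Put
\[
\epsilon=N/T,\qquad \Lambda=L_K+\mu I,\qquad D^2=A\mu^{-\alpha},\qquad \Delta=\epsilon^{1/q'}D^{1-2/q}.
\]
We use the following norm on $\HK$ and its dual:
\[
\|h\|_\mu^2=\|\Lambda^{1/2}h\|_K^2=\|h\|_\rho^2+\mu\|h\|_K^2,\qquad
\|z\|_*=\|\Lambda^{-1/2}z\|_K=\sup_{\|h\|_\mu\le1}\langle z,h\rangle_K .
\]
Then $\E\|K_x\|_*^2=\N(\mu)$, and $\|K_x\|_*\le D$ and $|h(x)|\le D\|h\|_\mu$ for all $x$. We call $\mu$ \emph{admissible} if
\[
(N+\log T)D^2\le c_0T,
\]
where $c_0=c_0(\alpha)\le\frac18$ is fixed in Lemma \ref{lem:design}. For admissible $\mu$,
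\begin{equation}\label{epsD}
\epsilon D=\Delta(\epsilon D^2)^{1/q}\le\Delta .
\end{equation}

Let $f^\circ=f_\rho$ if $r\ge\frac12$. If $r<\frac12$, let $f^\circ\in\HK$ be the projection of $f_\rho$ on the eigenfunctions of $L_K$ with eigenvalue at least $\mu$. Put $a=f_\rho-f^\circ$ and $\bar a=(\frac1T\sum_ta(x_t)^2)^{1/2}$.

\begin{lemma}\label{lem:approx}
We have $\|a\|_\rho\le\mu^r$, $\|f^\circ\|_K\le\max\{1,\mu^{r-1/2}\}$, $D\|a\|_\rho\le B/2$ and $\sup_x|f^\circ(x)|\le B$.
\end{lemma}
\begin{proof}
The first three claims follow from the spectral theorem, $\|L_K\|\le1$ and \eqref{Bdef}. So does the last one if $r\ge\frac12$. If $r<\frac12$, split $f^\circ$ into parts with eigenvalues in $(\nu/2,\nu]$, where $\nu=2^{-j}\in[\mu,1]$. Such a part $h$ has $\|h\|_\nu^2\le3\|h\|_\rho^2\le3\nu^{2r}$, and hence $|h(x)|\le\sqrt{3A}\,\nu^{r-\alpha/2}$. Summing the geometric series gives the claim.
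\end{proof}

Let $P_th=h(x_t)K_{x_t}$. Besides $\tS$, we need the operators
\[
S=\frac1T\sum_tP_t,\qquad \hat L=\frac1T\sum_tw_t\tP_t,\qquad \hat R=\mu(\hat L+\mu I)^{-1}.
\]

\begin{proposition}\label{prop:decomp}
With $Z=\frac1T\sum_tw_t(\ty_t-f^\circ(\tx_t))K_{\tx_t}$,
\begin{equation}\label{decomp}
\hat f_\mu-f^\circ=-\hat R^mf^\circ+\sum_{j=0}^{m-1}\hat R^j(\hat L+\mu I)^{-1}Z .
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{fupdate}, $V_{t+1}f_{t+1}=V_tf_t+w_t\ty_tK_{\tx_t}$. Since $V_{T+1}=T(\hat L+\mu I)$,
\begin{equation}\label{ridge}
f_{T+1}=(\hat L+\mu I)^{-1}\frac1T\sum_tw_t\ty_tK_{\tx_t}=(I-\hat R)f^\circ+(\hat L+\mu I)^{-1}Z .
\end{equation}
Now apply $\sum_{j<m}\hat R^j$.
\end{proof}

The next proposition holds for every observed sequence. Let $\psi_t=|w_te_t|/\sigma_t$, which lies in $[0,1]$ by \eqref{window}, and let $\Gamma=\log\det(I+\tS/\mu)$.

\begin{proposition}\label{prop:budget}
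Every $M_t$ is positive and invertible, and $0\le k_t<1$. Moreover,
\begin{gather}
\frac1T\sum_t|w_te_t|^qh(\tx_t)^2\le2\sigma^q\langle h,(\tS+\mu I)h\rangle_K\qquad\text{for all }h\in\HK,\label{spectral}\\
\sum_tk_t\le\Gamma+\sum_t\psi_t^q,\label{amortized}\\
\|\hat f_\mu\|_K\le33mB/\mu .\label{crude}
\end{gather}
\end{proposition}
\begin{proof}
We work on the finite-dimensional span of the $K_{\tx_t}$, since $M_t=T\mu I$ on its orthogonal complement. Suppose $M_t\succ0$ and put $M'=M_t+\tP_t$. The matrix determinant lemma gives $\det M_t=(1-k_t)\det M'$, so $k_t<1$. If $k_t=0$, then $K_{\tx_t}=0$, $\psi_t=0$ and nothing changes. Otherwise
\[
M_{t+1}=M'-\frac{\psi_t^q}{2k_t}\tP_t .
\]
Since $\tP_t\preceq k_tM'$ by the Cauchy--Schwarz inequality, $M_{t+1}\succeq M'/2\succ0$. The inequality $M_{T+1}\succeq0$ is exactly \eqref{spectral}.

The determinant lemma also gives $\det M_{t+1}=(1-\psi_t^q/2)\det M'$. Therefore
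\[
\log\frac{\det M_{t+1}}{\det M_t}=\log\Big(1-\frac{\psi_t^q}2\Big)-\log(1-k_t)\ge k_t-\psi_t^q .
\]
Summing over $t$ and using $M_{T+1}\preceq T(\tS+\mu I)$ proves \eqref{amortized}.

Finally, let $\|h\|_K\le1$. Then $|h|^q\le h^2\le1$ and $\tS+\mu I\preceq2I$, so Jensen's inequality and \eqref{spectral} give
\[
\frac1T\sum_tw_t|\ty_th(\tx_t)|\le B+(4\sigma^q)^{1/q}\le33B .
\]
Together with \eqref{ridge} this proves \eqref{crude}.
\end{proof}

\begin{lemma}\label{lem:design}
If $c_0$ is small enough, then for every admissible $\mu$ there is an event $\Omega_\mu$ with $\PP(\Omega_\mu^c)\le CT^{-3-2/\alpha}$ on which
\begin{equation}\label{design}
\tfrac15\Lambda\preceq H+\mu I\preceq2\Lambda\qquad\text{for each }H\in\{S,\tS,\hat L\}.
\end{equation}
\end{lemma}
\begin{proof}
We use Bernstein's inequality in the following form \cite{HKZ}. If $X_t$ are independent, identically distributed, centered and self-adjoint, with $\|X_t\|\le b$, $\|\E X_t^2\|\le v$ and $\Tr\,\E X_t^2\le vk$, then for $s>0$
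\[
\PP\Big(\Big\|\frac1T\sum_tX_t\Big\|>\sqrt{\frac{2vs}T}+\frac{bs}{3T}\Big)\le\frac{2ks}{e^s-s-1}.
\]
It extends from matrices to separable Hilbert spaces by compression to finite-dimensional subspaces.

Let $Q_t=\Lambda^{-1/2}P_t\Lambda^{-1/2}$, and let $\chi_t$ be the indicator of $\{|a(x_t)|\le B,\ |\xi_t|\le5\}$. Apply the inequality to the centered versions of $Q_t$ and $\chi_tQ_t$, with $b=v=k=D^2$ and $s=(4+2/\alpha)\log T$. For small $c_0$, both averages are within $\frac18$ of their means outside an event of the stated probability. This defines $\Omega_\mu$.

We have $\E Q_t+\mu\Lambda^{-1}=I$. Removing $N$ terms from an average, or inserting $N$ terms, changes it by at most $\epsilon D^2\le\frac18$. This proves \eqref{design} for $S$ and $\tS$, and the upper bound for $\hat L\preceq\tS$.

By Chebyshev's inequality and Lemma \ref{lem:approx},
\[
\|\E(1-\chi_t)Q_t\|\le\frac1{25}+\frac{D^2\|a\|_\rho^2}{B^2}\le\frac1{25}+\frac14 .
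\]
If $t\notin\J$ and $\chi_t=1$, then $|e_t|\le5+3B\le\sigma/2\le\sigma_t/2$, so $w_t\ge\frac12$ by \eqref{window}. Hence
\[
2(\hat L+\mu I)\succeq\frac1T\sum_{t\notin\J}\chi_tP_t+\mu I\succeq\Big(1-\frac1{25}-\frac14-\frac18-\frac18\Big)\Lambda\succeq\frac25\Lambda .\qedhere
\]
\end{proof}

We next show that the adversary cannot make the algorithm damp much of the clean data. Let $k_t^0,\sigma_t^0,e_t^0,w_t^0$ be the quantities that the algorithm would compute from its actual state $(f_t,M_t)$ if it were shown the clean pair $(x_t,y_t)$. They equal the actual quantities for $t\notin\J$. Let $\G_t$ be generated by $\F_{t-1}$ and $x_t$, and put
\[
v_t=\min\{1,|e_t^0/\sigma_t^0|^q\},\qquad \bar v_t=\E[v_t\mid\G_t].
\]
By \eqref{window}, we have $\psi_t^q\le v_t$ for $t\notin\J$, and
\begin{equation}\label{damp}
1-w_t^0\le v_t^{1/q'}\qquad\text{for all }t.
\end{equation}

\begin{proposition}\label{prop:damp}
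Let $\mu$ be admissible. There is a random variable $Y\ge0$ with $\E Y\le C\mu^{-\beta}/T$ such that on $\Omega_\mu$, both for $s_t=v_t$ and for $s_t=\bar v_t$,
\[
\sup_{\|h\|_\mu\le1}\frac1T\sum_ts_t^{1/q'}|h(x_t)|\le6\big(\Delta+\bar a+\sqrt Y\big).
\]
\end{proposition}
\begin{proof}
The variable $k_t^0$ is $\G_t$-measurable. If $|a(x_t)|\le B$, then $|e_t^0|\le|\xi_t|+3B$, and so $\E[|e_t^0/\sigma|^q\mid\G_t]\le4^{-q}\le\frac1{16}$. Otherwise $a(x_t)^2\ge1$. In both cases
\[
\bar v_t\le k_t^0/16+a(x_t)^2 .
\]
Since $k_t^0\le1$ and $\psi_t\le1$ on $\J$, inequality \eqref{amortized} gives $\sum_tk_t^0\le\Gamma+\sum_tv_t+2N$.

Let $X=(\sum_tv_t-2\sum_t\bar v_t)_+$. From $\E[e^{v_t}\mid\G_t]\le1+2\bar v_t\le e^{2\bar v_t}$ we get $\E X\le\E\exp\sum_t(v_t-2\bar v_t)\le1$. Combining the inequalities above,
\[
16\sum_t\bar v_t\le\Gamma+2\sum_t\bar v_t+X+2N+16T\bar a^2 .
\]
Put $Y=(\Gamma+X)/T$ and $y=Y+\bar a^2$. Solving for $\sum_t\bar v_t$ and using $\sum_tv_t\le2\sum_t\bar v_t+X$, we obtain $\frac1T\sum_ts_t\le3(\epsilon+y)$ for both choices of $s_t$.

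Let $\|h\|_\mu\le1$. On $\Omega_\mu$ we have $\frac1T\sum_th(x_t)^2\le2$, and hence $\frac1T\sum_t|h(x_t)|^q\le2D^{q-2}$. If $y\le\epsilon$, H\"older's inequality bounds the sum in the statement by $(6\epsilon)^{1/q'}(2D^{q-2})^{1/q}\le6\Delta$. If $y>\epsilon$, then $s_t^{1/q'}\le s_t^{1/2}$ and the Cauchy--Schwarz inequality bound it by $\sqrt{12y}$.

It remains to estimate $\E\Gamma$. Monotonicity and multiplicativity of the Fredholm determinant give
\[
\Gamma\le\log\det\Big(I+\frac{L_K+\tS}\mu\Big)\le\log\det\Big(I+\frac{L_K}\mu\Big)+\Tr(\Lambda^{-1}\tS).
\]
The first term equals $\int_\mu^\infty\N(\nu)\,d\nu/\nu$. It is at most $A\mu^{-\beta}/\beta+1$, because $\N(\nu)\le1/\nu$. The second term is at most $\frac1T\sum_t\|K_{x_t}\|_*^2+\epsilon D^2$, whose mean is at most $\N(\mu)+1$.
\end{proof}

The clean samples that the adversary removes are never charged to the budget, so they need a separate estimate.

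\begin{lemma}\label{lem:delete}
There is a random variable $Y'\ge0$ with $\E Y'^2\le16\N(\mu)/T$ such that
\[
\sup_{\|h\|_\mu\le1}\frac1T\sum_{t\in\J}|\xi_th(x_t)|\le2\Delta+Y'.
\]
\end{lemma}
\begin{proof}
We may assume $N\ge1$. Let $\vartheta=\Delta/\epsilon$ and $\varphi(u)=(|u|-\vartheta)_+$. Then
\[
\frac1T\sum_{t\in\J}|\xi_th(x_t)|\le\Delta+\frac1T\sum_t\varphi(\xi_th(x_t)),\qquad
\E\varphi(\xi h(x))\le\vartheta^{1-q}D^{q-2}=\Delta .
\]
Let $Y'$ be the supremum over $\|h\|_\mu\le1$ of $|\frac1T\sum_t\varphi(\xi_th(x_t))-\E\varphi(\xi h(x))|$. The function $\varphi$ is $1$-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality \cite[Theorem 4.12]{LT} each cost a factor $4$ in the second moment. With independent random signs $\varepsilon_t$ they give
\[
\E Y'^2\le16\,\E\Big\|\frac1T\sum_t\varepsilon_t\xi_tK_{x_t}\Big\|_*^2\le\frac{16\N(\mu)}T .\qedhere
\]
\end{proof}

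\section{Convergence Analysis}\label{sec:proofs}

\subsection{Convergence in $L^2_{\rho_\X}$ and $\HK$}

Both norms are handled by one estimate.

\begin{proposition}\label{prop:main}
For every admissible $\mu$ there is a random variable $U_\mu\ge0$ with $\E U_\mu^2\le\mu^{-\beta}/T$ such that, on $\Omega_\mu$,
\[
\|\hat f_\mu-f^\circ\|_\mu\le3\mu^r+C_1\Big(\mu^r\big(\epsilon/\mu^\gamma\big)^{1/q'}+\bar a+U_\mu\Big).
\]
\end{proposition}
\begin{proof}
We work on $\Omega_\mu$. Since $\hat R$ is a contraction commuting with $\hat L$, \eqref{design} implies
\begin{equation}\label{transfer}
\|\hat R^j(\hat L+\mu I)^{-1}z\|_\mu\le5\|z\|_*\qquad(j\ge0,\ z\in\HK).
\end{equation}
We estimate the two terms of \eqref{decomp} in turn.

\emph{The term containing $Z$.} Write $Z=Z_1+Z_2-Z_3+Z_4$, where
\begin{align*}
Z_1&=\frac1T\sum_{t\in\J}w_t(\ty_t-f^\circ(\tx_t))K_{\tx_t},&
Z_2&=\frac1T\sum_{t\notin\J}w_ta(x_t)K_{x_t},\\
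Z_3&=\frac1T\sum_{t\in\J}w_t^0\xi_tK_{x_t},&
Z_4&=\frac1T\sum_{t=1}^Tw_t^0\xi_tK_{x_t}.
\end{align*}
For $\|h\|_\mu\le1$, H\"older's inequality, \eqref{spectral} and \eqref{design} give
\[
\frac1T\sum_{t\in\J}|w_te_th(\tx_t)|\le\Big(\frac1T\sum_t|w_te_t|^qh(\tx_t)^2\Big)^{1/q}\epsilon^{1/q'}D^{1-2/q}\le2\sigma\Delta .
\]
Since $|\ty_t-f^\circ(\tx_t)|\le|e_t|+2B$, this and \eqref{epsD} yield $\|Z_1\|_*\le34B\Delta$. The Cauchy--Schwarz inequality gives $\|Z_2\|_*\le\sqrt2\,\bar a$, and Lemma \ref{lem:delete} gives $\|Z_3\|_*\le2\Delta+Y'$.

For $Z_4$ let $b_t=\E[w_t^0\xi_t\mid\G_t]$. The sum $Z_5=\frac1T\sum_t(w_t^0\xi_t-b_t)K_{x_t}$ consists of martingale differences, so $\E\|Z_5\|_*^2\le\N(\mu)/T$. As $\E[\xi_t\mid\G_t]=0$, H\"older's inequality and \eqref{damp} give
\[
|b_t|=\big|\E[(1-w_t^0)\xi_t\mid\G_t]\big|\le\bar v_t^{1/q'}.
\]
By Proposition \ref{prop:damp}, $\|Z_4\|_*\le\|Z_5\|_*+6(\Delta+\bar a+\sqrt Y)$.

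\emph{The term $\hat R^mf^\circ$.} If $r<\frac12$, then $m=1$. By \eqref{design} and Lemma \ref{lem:approx},
\[
\|\hat Rf^\circ\|_\mu\le\sqrt5\,\|(\hat L+\mu I)^{1/2}\hat Rf^\circ\|_K\le\sqrt{5\mu}\,\|f^\circ\|_K\le3\mu^r .
\]
If $r\ge\frac12$, put $R=\mu\Lambda^{-1}$ and $u_j=R^jf_\rho$. These functions are deterministic and bounded by $1$. The identity $\hat R-R=(\hat L+\mu I)^{-1}(L_K-\hat L)R$ gives
\[
\hat R^mf_\rho=u_m+\sum_{j=0}^{m-1}\hat R^j(\hat L+\mu I)^{-1}(L_K-\hat L)u_{m-j}.
\]
Since $m\ge r\ge\frac12$,
\[
\|u_m\|_\mu^2\le\sup_{x>0}\,(x+\mu)\,x^{2r-1}\Big(\frac\mu{x+\mu}\Big)^{2m}\le\mu^{2r}.
\]
Furthermore,
\[
(L_K-\hat L)u_j=(L_K-S)u_j+\frac1T\sum_{t\notin\J}(1-w_t^0)P_tu_j+\frac1T\sum_{t\in\J}(P_t-w_t\tP_t)u_j .
\]
The first term satisfies $\E\|(L_K-S)u_j\|_*^2\le\N(\mu)/T$. The dual norm of the second is at most $6(\Delta+\sqrt Y)$, by \eqref{damp} and Proposition \ref{prop:damp}. That of the third is at most $2\epsilon D\le2\Delta$.

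Inserting all these bounds into \eqref{decomp} and using \eqref{transfer}, we get
\[
\|\hat f_\mu-f^\circ\|_\mu\le3\mu^r+C(B\Delta+\bar a+U_\mu).
\]
Here $U_\mu$ is a sufficiently small constant multiple of $\sqrt Y+Y'+\|Z_5\|_*+\sum_{j=1}^m\|(L_K-S)u_j\|_*$, with the last sum omitted if $r<\frac12$. Finally, \eqref{mustar} and \eqref{Bdef} give
\[
B\Delta\le C\epsilon^{1/q'}\mu^{-(\alpha/2-r)_+-\alpha(1/2-1/q)}=C\mu^r(\epsilon/\mu^\gamma)^{1/q'}.\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:upper}.}
Since $\gamma\ge\alpha$ and $\mu_*\le1$, we have $(N+\log T)/T\le2\mu_*^\alpha$. Choose $C_0\ge1$ with $2AC_0^{-\alpha}\le c_0$ and $C_1C_0^{-\alpha/2}\le1$. Then every $\mu\in[C_0\mu_*,1]$ is admissible. As $\gamma/q'\ge\alpha/2$, Proposition \ref{prop:main} gives for each such $\mu$
\begin{equation}\label{simple}
\|\hat f_\mu-f^\circ\|_\mu\le4\mu^r+C_1(\bar a+U_\mu)\qquad\text{on }\Omega_\mu .
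\end{equation}
Here $\E\bar a^2\le\mu^{2r}$ and $\E U_\mu^2\le\mu^{-\beta}/T\le\mu^{2r}$. Outside $\Omega_\mu$ we use \eqref{crude}, Lemma \ref{lem:approx} and $\mu\ge T^{-1/\alpha}$ to get $\|\hat f_\mu-f^\circ\|_\mu^2\le CT^{1+2/\alpha}$. This event contributes at most $C/T\le C\mu^{2r}$ to the expectation. Thus $\E\|\hat f_\mu-f^\circ\|_\mu^2\le C\mu^{2r}$. Both claims follow, because $\|f^\circ-f_\rho\|_\rho\le\mu^r$, and $f^\circ=f_\rho$ when $r\ge\frac12$. \qed

\subsection{Adaptation to the Corruption Level}

\noindent{\bf Proof of Theorem \ref{thm:adapt}(i).}
Here $B=1$, $f^\circ=f_\rho$ and $\bar a=0$. The value $\mu=1$ satisfies \eqref{test}, so $\hat\mu$ is well defined. By \eqref{test} with $\nu=1$ and \eqref{crude}, we always have
\begin{equation}\label{always}
\|\hat f_{\hat\mu}-f_\rho\|_K\le33m+16 .
\end{equation}
This settles the case $C_0\mu_*>1$. Otherwise, since $\mu_*\ge1/T$, there is a grid point $\mu_0\in[C_0\mu_*,2C_0\mu_*)$. Let $\Omega$ be the intersection of the events $\Omega_\nu$ over the grid points $\nu\ge\mu_0$, so that $\PP(\Omega^c)\le C/T$. We work on $\Omega$.

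Call a grid point $\nu\ge\mu_0$ \emph{good} if $C_1U_\nu\le\nu^r$. If $\mu$ is good and $\nu\ge\mu$, then \eqref{simple} and $r\ge\frac12$ give
\[
\|\hat f_\mu-f_\rho\|_\nu\le\sqrt{\nu/\mu}\;\|\hat f_\mu-f_\rho\|_\mu\le5\nu^r .
\]
Suppose that $1$ is good, and let $\nu_1\ge\mu_0$ be the smallest grid point such that all grid points in $[\nu_1,1]$ are good. By the last display, \eqref{design} and $10\sqrt2<15$, the point $\nu_1$ satisfies \eqref{test}. Hence $\hat\mu\le\nu_1$, and \eqref{test} with $\nu=\nu_1$ gives
\[
\|\hat f_{\hat\mu}-f_\rho\|_{\mu_0}\le\|\hat f_{\hat\mu}-f_\rho\|_{\nu_1}\le(15\sqrt5+5)\,\nu_1^r .
\]
Either $\nu_1=\mu_0$, or $\nu_1/2$ is not good and then $\nu_1^r\le2^rC_1U_{\nu_1/2}$. If instead $1$ is not good, then $1\le C_1U_1$ and we use \eqref{always}. In every case
\[
\|\hat f_{\hat\mu}-f_\rho\|_{\mu_0}^2\le C\Big(\mu_0^{2r}+\sum_{\nu\in\mathcal M_1,\ \nu\ge\mu_0}U_\nu^2\Big)\qquad\text{on }\Omega .
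\]
The sum has mean at most $C\mu_0^{-\beta}/T\le C\mu_0^{2r}$. By \eqref{always}, the event $\Omega^c$ contributes at most $C/T$. So $\E\|\hat f_{\hat\mu}-f_\rho\|_{\mu_0}^2\le C\mu_0^{2r}$, which contains both claims. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:adapt}(ii).}
Take $\X=\{0,1\}$, $K(x,x')=xx'$ and $\theta=\mu^{r-1/2}$. Assumption \ref{a3} holds with $\alpha=A=1$ for every marginal. In the first problem, $\rho_\X(1)=\mu$, $y=\theta x$, and there is no corruption. The hypothesis gives $\E(\hat f(1)-\theta)^2\le\theta^2/16$, so $\hat f(1)\ge\theta/2$ with probability at least $\frac34$.

In the second problem, $\rho_\X(1)=\pi:=N/(2T)$ and $y=0$. Until it has made $N$ replacements, the adversary replaces each sample $(1,0)$ by $(1,\theta)$ with probability $\mu/\pi$, and by $(0,0)$ otherwise. Without the limit $N$, this would reproduce the law of the first problem exactly. By Markov's inequality, the limit interferes with probability at most $\frac12$. Hence $\hat f(1)\ge\theta/2$ with probability at least $\frac14$, and the risk is at least $\pi\theta^2/16$. \qed

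\subsection{Lower Bounds}

For $h>0$ put $p(h)=\min\{1,(2h)^{q'}\}$. Let $\mathcal Q_h$ be the law with mass $p(h)$ at $h/p(h)$ and the remaining mass at $0$, and let $\mathcal Q_0$ be the point mass at $0$. The law $\mathcal Q_h$ has mean $h$. It is either a point mass or has $L^q$ norm $\frac12$, so it is allowed by Assumption \ref{a1}.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:lower}.}
For $\mu\in(0,1]$ and an integer $1\le d\le\mu^{-\beta}$, let
\[
\X=\{0,1,\dots,d\},\qquad K(i,j)=\mu^{1-\alpha}\,\mathbb I_{\{i=j\ge1\}},\qquad \rho_\X(i)=\mu^\alpha\quad(i\ge1).
\]
The remaining mass is placed at $0$, where $y=0$. Then $L_K=\mu I$ on $\HK$ and $\Tr(L_K^\beta)\le1$. Since $\mu^{1-\alpha}/(\mu+\nu)\le\nu^{-\alpha}$, Assumption \ref{a3} holds with $A=1$. Assumption \ref{a2} says that $\|f_\rho\|_\rho\le\mu^r$. As $\|f\|_K^2=\|f\|_\rho^2/\mu$ on $\HK$, it suffices to prove a lower bound $c\mu^{2r}$ in $L^2_{\rho_\X}$ for each of the two values of $\mu$ below.

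\emph{The corruption term.} Take $d=1$, $\mu=((N+1)/(2T))^{1/\gamma}$ and $h=\frac12\mu^{r-\alpha/2}$. In the first problem $y=0$ and there is no corruption. In the second, $y$ has law $\mathcal Q_h$ at $x=1$, so $\|f_\rho\|_\rho=\mu^r/2$, and the adversary changes the first $N$ nonzero outputs to zero. The expected number of nonzero outputs is
\[
T\mu^\alpha p(h)=T\mu^\gamma=(N+1)/2 .
\]
Use the same inputs in both problems. By Markov's inequality, the observed streams coincide with probability at least $\frac12$. On this event the two squared errors add up to at least $\mu^{2r}/8$. One of the two risks is therefore at least $\mu^{2r}/32$.

\emph{The sampling term.} If $2r+\beta<\alpha$, then $\gamma=\alpha$ and the corruption term already dominates. Otherwise take $\mu=T^{-1/(2r+\beta)}$, $d=\lfloor\mu^{-\beta}\rfloor$ and $h=\frac14\mu^{r+(\beta-\alpha)/2}\le\frac14$. For $\omega\in\{-1,1\}^d$, let $y\in\{-\frac12,\frac12\}$ have mean $\omega_ih$ at $x=i$. Then
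\[
\mu^{2r}/32\le\|f_\rho\|_\rho^2=d\mu^\alpha h^2\le\mu^{2r}/16 .
\]
If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the laws of the samples is at most $16T\mu^\alpha h^2=1$. Their total variation distance is then at most $1/\sqrt2$. Averaging over $\omega$ and applying the two-point bound in each coordinate (Assouad's argument) gives risk at least $(1-1/\sqrt2)\,d\mu^\alpha h^2\ge c\mu^{2r}$. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor}.}
By translation invariance, the two quantities in Assumption \ref{a3} coincide. They are of order $\mu^{-d/(2\tau)}$, so Theorem \ref{thm:upper} applies with $\alpha=\beta=d/(2\tau)$. The first term of the lower bound is the classical one for uncorrupted data \cite{FS}.

For the second, fix a nonzero smooth bump $b\ge0$ with small support, and let $h(x)=c\,\delta^{s-d/2}b(x/\delta)$ with $0<\delta\le1$. For small $c$, this function satisfies Assumption \ref{a2}, $\|h\|_\rho^2\asymp\delta^{2s}$, and $\int p(h(x))\,dx\le\delta^{d+q'(s-d/2)}$. Choose $\delta$ so that the last bound equals $(N+1)/(2T)$, and repeat the two-point argument above with the conditional laws $\mathcal Q_{h(x)}$. \qed

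\medskip
\noindent{\bf Proof of Theorem \ref{thm:fixed}.}
Take $\X=[0,1]$ and $K(x,x')=xx'$, and identify a function in $\HK$ with its slope. Assumption \ref{a3} holds with $\alpha=A=1$ for every marginal. Let
\[
\Phi=\sup_{u>0}\eta\,u\,W'(u^2/\sigma^2)\in[0,\infty],
\]
and fix $\mu\in(0,1]$. We distinguish two cases.

Suppose that $\Phi\le\mu^{r-1-q'r}/(4T)$. Let $x=\sqrt\mu$ almost surely, let $y$ have law $\mathcal Q_{\mu^r/2}$, and make no replacements. The slope of $f_\rho$ is $\theta=\mu^{r-1/2}/2$. A step with $y_t=0$ does not increase $|g_t|$, because $0\le\eta W'\le1$. Any other step has probability $\mu^{q'r}$ and changes $g_t$ by at most $\Phi\sqrt\mu$. Hence
\[
\E|g_{T+1}|\le T\mu^{q'r}\Phi\sqrt\mu\le\theta/2 .
\]
The risk is then at least $\mu^{2r-1}/16$ in $\HK$ and $\mu^{2r}/16$ in $L^2_{\rho_\X}$.

Suppose that $\Phi>\mu^{r-1-q'r}/(4T)$. Let $x=1$ and $y=0$ almost surely, so that the iterates stay at $f_\rho=0$ until the first replacement. In each of the last $N$ steps, the adversary chooses an output that increases the slope by more than $\mu^{r-1-q'r}/(4T)$. Both risks are then at least $(N/T)^2\mu^{2r-2-2q'r}/16$.

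Taking $\mu=(N/T)^{1/(q'r+1)}$ proves the first claim, and taking $\mu=(N/T)^{1/(q'r+1/2)}$ proves the second. \qed

\end{document}
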